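# Global Non-Convex Kernel Learning with the Optimal Time Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded non-convex losses, such as the sigmoid and correntropy losses, make kernel machines robust to outliers. However, scalable solvers for these losses guarantee only stationarity, and the known global methods need time exponential in $1/\epsilon^2$ to reach accuracy $\epsilon$. In this paper, we determine the correct exponent. We propose a global kernel learning algorithm (GloKL) that comes within $\epsilon$ of the objective value of every model of norm at most $B$, for every kernel and dataset. When the loss has four bounded derivatives, its running time is polynomial in the sample size times $\exp((B^2/\sqrt\epsilon)^{1+\gamma})$, for any $\gamma>0$. We also prove that this exponent is optimal for both the sigmoid and the correntropy loss under the Exponential Time Hypothesis. More generally, with $s$ bounded derivatives, the optimal power of $1/\epsilon$ in the exponent is $2/\min\{s,4\}$. For 1-norm regularized sparse kernel learning with the correntropy loss, the optimal power is $1$.

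## Introduction

Kernel methods are usually trained with convex losses, under which a few corrupted samples can dominate the fit. Bounded losses limit this influence. Two standard examples are the sigmoid loss for classification and the correntropy loss for regression (Feng et al. 2015). Gu et al. (2018) included both in a general kernel learning formulation, and proved that an asynchronous doubly stochastic algorithm converges to a stationary point.

However, a stationary point can be far from optimal, and the robustness of these losses is a property of their global minimizers. On arbitrary data, the known global guarantee comes from an exhaustive random search, which takes time exponential in $\tilde O(B^2/\epsilon^2)$ (Zhang et al. 2015). That search uses only the Lipschitz continuity of the loss, whereas the sigmoid and correntropy losses are analytic.

It is therefore natural to ask how much smoothness helps. About $\exp(B^2/\delta^2)$ random guesses locate the predictions of the best model to within $\delta$. Near such a guess, the objective is a quadratic up to error $\delta^3$ and a cubic up to error $\delta^4$. The cubic approximation looks unusable, because minimizing cubic polynomials is NP-hard.

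In this paper, we show that the cubic approximation can be used, and that no higher one can. The resulting algorithm (GloKL) has three properties. **1) Generality:** It needs no assumption on the data or on the spectrum of the kernel. **2) Global guarantee:** It returns an ordinary kernel model that competes with all models of norm at most $B$. **3) Optimality:** Its exponent is matched by lower bounds, as shown in Table 1.

Table 1: The power $e$ in the running time $\exp(\epsilon^{-e+o(1)})$ for fixed $B$. The lower bounds assume the Exponential Time Hypothesis.

| Penalty | Loss | Earlier upper bound | Upper bound | Lower bound |
|---|---|---|---|---|
| 2-norm | $s\le3$ bounded derivatives | $2$ | $2/s$ | $2/s$ |
| 2-norm | $s\ge4$ bounded derivatives | $2$ | $1/2$ | $1/2$ |
| 2-norm | sigmoid, correntropy | $2$ | $1/2$ | $1/2$ |
| 1-norm, $\mathrm{poly}(1/\epsilon)$ features | correntropy | $1$ | $1$ | $1$ |

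**Novelties.** There are two main contributions.

1. We prove a dichotomy for cubic terms. Either further guesses make the cubic term smaller, or a product of Gaussian vectors gives a step that beats the unknown best model. This yields the power $1/2$.
2. We give matching lower bounds for the two standard losses. They show that the benefit of smoothness stops at the fourth derivative.

**Notations.**

1. $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms, and $\|d\|_E^2=d^TEd$.
2. $\Pi_U$ is the orthogonal projection onto $U$. For a symmetric matrix, $H=H_+-H_-$ is its split into positive and negative parts.
3. $a\lesssim b$ means $a\le Cb$ for a constant $C$.

## Related Works

We review the guarantees known for non-convex losses, and then the techniques on which we build.

**Non-convex learning.** Under assumptions on the data distribution, local methods find the global optimum (Mei, Bai, and Montanari 2018; Qu, Li, and Xu 2018). Without them, training a single sigmoidal neuron is NP-hard (Šíma 2002). The closest work to ours is Zhang et al. (2015). Besides the search described above, they excluded polynomial dependence on $1/\epsilon$ for a piecewise linear loss. Nearly tight exponents are known for non-smooth problems, namely margin halfspaces (Diakonikolas, Kane, and Manurangsi 2019) and ReLU networks (Goel et al. 2021). Shalev-Shwartz, Shamir, and Sridharan (2011) compete with the sigmoid loss by passing to a larger kernel space. That method changes the model, so it does not minimize the training objective.

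**Polynomial optimization.** Our guessing step is the Gaussian shift argument behind the dual Sudakov inequality (Ledoux and Talagrand 1991). Enumeration over a few spectral directions was used for indefinite quadratics by Vavasis (1992) and for tensors by Fernandez de la Vega et al. (2005). Brandão and Harrow (2015) used nets in operator norm. Khot and Naor (2008) reduced trilinear to bilinear optimization by choosing one argument at random. Anandkumar and Ge (2016) escaped saddle points by random cubic steps in subspaces of low curvature. Our new ingredient is a block decomposition under which the failure of the guessing step forces such an escape, at every scale.

## Global Non-Convex Kernel Learning

We first state the two learning formulations, and then describe GloKL.

### Kernel Learning with Non-Convex Losses

Let $\{(X_i,y_i)\}_{i=1}^l$ be a training set, and let $K$ be a kernel with $K(X,X)\le1$. Let $\phi_i$ be the feature vector of $X_i$ in the kernel space. For $0\le\lambda\le1$, the training objective is

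$$Q(w)=\frac1l\sum_{i=1}^lL(\langle w,\phi_i\rangle,y_i)+\lambda\|w\|^2. \tag{1}$$

Given $n$ random features with $|\phi_h(X_i)|\le1$, the sparse objective is

$$P(w)=\frac1l\sum_{i=1}^lL\Big(\sum_hw_h\phi_h(X_i),y_i\Big)+\lambda\|w\|_1. \tag{2}$$

These are formulations (3) and (4) of Gu et al. (2018). The sigmoid loss is $L(t,y)=1/(1+e^{yt})$. The correntropy loss with unit bandwidth is $L(t,y)=\frac12(1-e^{-(t-y)^2})$.

**Definition 1.** Let $B\ge1$ and $0<\epsilon<1$. A model $w$ is a *$(B,\epsilon)$-solution* of (1) if $Q(w)\le Q(v)+\epsilon$ for all $\|v\|\le B$. For (2), we use $P$ and $\|v\|_1\le B$.

If some global minimizer has norm at most $B$, a $(B,\epsilon)$-solution is globally $\epsilon$-optimal. The norm of $w$ itself is not constrained.

### GloKL Algorithm

Fix a small $\eta\in(0,1/24]$. For a loss with $s\le4$ bounded derivatives, set

$$k=\big\lceil C_0(B^2\epsilon^{-2/s})^{1/(1-12\eta)}\big\rceil,\qquad D=k^\eta,\qquad\delta=B/\sqrt k, \tag{3}$$

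where $C_0$ is a large constant depending on $\eta$.

Each run replaces $Q$ by a polynomial $p$ of degree at most three. It maintains a convex cell $\mathcal C$ that is meant to contain the best model, and a bound of order $\rho$ on the cubic term across $\mathcal C$. Each stage either records a good candidate or divides $\rho$ by $D$. Appendix A specifies every step.

**Algorithm 1** Global kernel learning (GloKL)

1. Restrict $w$ to the eigenvectors of $\frac1l\sum_i\phi_i\phi_i^T$ with eigenvalue at least $(\epsilon/B)^2$, and measure $w$ in units of $B$.
2. Repeat $k^{O(k)}$ times:
   - Draw $\bar w\sim\mathcal N(0,I/k)$.
   - Let $p$ be the Taylor polynomial of degree $s-1$ of the loss term at $\bar w$, plus the penalty.
   - Starting from $\rho=k^2$, apply Algorithm 2 until it stops.
3. Return the recorded candidate with the smallest $Q$.

**Algorithm 2** One stage

1. **Convexify.** Guess the $k$ most concave coordinates. Minimize the resulting convex quadratic over $\mathcal C$, and record the result $w_0$.
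2. **Quadratic escape.** If strong negative curvature remains, record Gaussian steps from $w_0$ and stop.
3. **Shrink.** Stop if $\rho\le\epsilon/D$. Otherwise, intersect $\mathcal C$ with an ellipsoid around $w_0$, and split the cubic term into blocks.
4. **Cubic escape.** If some flat block is large, record steps from $w_0$ built from this block and stop.
5. **Refine.** Otherwise, guess the action of the best model on every block, and set $\rho\leftarrow\rho/D$.

## Complexity Analysis of GloKL

We state the assumptions first and the results afterwards. All proofs are in the Appendix.

### Preliminaries

**Assumption 1 (Smoothness of order $s$).** For every $y$, the derivatives of $L(\cdot,y)$ of orders $1,\dots,s$ are bounded by $1$ in absolute value. The kernel, the loss and these derivatives can be evaluated in unit time.

Any other constant bound is absorbed by scaling the objective. In this sense, the sigmoid and correntropy losses satisfy Assumption 1 for every fixed $s$.

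**Assumption 2 (Exponential Time Hypothesis).** For some $c>0$, no randomized algorithm decides 3-SAT on $m$ variables in time $O(2^{cm})$.

Assumption 2 is used only for the lower bounds, through the following standard consequence. It combines sparsification (Impagliazzo, Paturi, and Zane 2001), quasi-linear PCPs (Dinur 2007), and the linear-size reductions of Papadimitriou and Yannakakis (1991).

**Fact 1.** Under Assumption 2, there are constants $u_0<u_1$, $a_0<a_1$ and $d$ such that neither of the following problems can be solved in randomized time $\exp(O(m^{1-\gamma}))$ for any $\gamma>0$.

(a) Given a multigraph with $m$ vertices and $O(m)$ edges, decide whether the smallest fraction of edges left uncut by a cut is at most $u_0$ or at least $u_1$.

(b) Given a graph with $m$ vertices and degrees at most $d$, decide whether its independence number is at least $a_1m$ or at most $a_0m$.

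### Complexity Bounds

**2-Norm Setting.** Our main result is the following upper bound.

**Theorem 1.** *Let Assumption 1 hold with $s\in\{1,2,3,4\}$, and let $\gamma>0$. For small enough $\eta$, GloKL returns a $(B,\epsilon)$-solution of (1) with probability at least $0.99$ in time*

$$\mathrm{poly}(l)\cdot\exp\Big(O_\gamma\big((B^2\epsilon^{-2/s})^{1+\gamma}\big)\Big).$$

**Remark 1.** Suppose that $0\le L\le1$ and $\lambda=\epsilon/B^2$. Then the output has $\|w\|^2\le3B^2/\epsilon$. By the Rademacher bound (Bartlett and Mendelson 2002), $l=O(B^2/\epsilon^3)$ samples suffice for excess risk $O(\epsilon)$ relative to the ball of radius $B$. This holds for every data distribution.

**Theorem 2.** *Let Assumption 2 hold, let $\gamma>0$, and take the linear kernel.*

*(a) For the sigmoid loss and for the correntropy loss, no randomized algorithm finds a $(B,\epsilon)$-solution of (1) in time $\mathrm{poly}(l)\exp(O((B^2/\sqrt\epsilon)^{1-\gamma}))$. This remains true when either $B$ or $\epsilon$ is a suitable constant. It holds for $\lambda=0$, and also for instances with $\lambda>0$ whose global minimizers all have norm at most $B$.*

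*(b) For $s\le3$ and $B=1$, no randomized algorithm does so for all losses satisfying Assumption 1 in time $\mathrm{poly}(l)\exp(O(\epsilon^{-2/s+\gamma}))$.*

**Remark 2.** Both losses in (a) are analytic. Hence the optimal power of $1/\epsilon$ is $2/\min\{s,4\}$ for every integer $s\ge1$.

**Sparse Setting.** For the 1-norm, the benefit of smoothness stops at the second derivative.

**Theorem 3.** *(a) Under Assumption 1 with $s=2$, a $(B,\epsilon)$-solution of (2) can be found in time $\mathrm{poly}(l,n)(2n+1)^{\lceil B^2/\epsilon\rceil}$.*

*(b) Under Assumption 2, for the correntropy loss and any $\gamma>0$, no randomized algorithm finds one in time $\mathrm{poly}(l,n)\exp(O(\epsilon^{-1+\gamma}))$. This holds with $B$ and $\lambda$ constant and $n=O(1/\epsilon)$.*

**Remark 3.** Part (a) is Maurey's known sampling argument (see Shalev-Shwartz, Srebro, and Zhang 2010). Part (b) shows that it is optimal up to lower-order factors in the exponent.

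## Conclusion

We determined the time exponent for globally training kernel machines with smooth non-convex losses. For the sigmoid and correntropy losses, the time is $\exp(\epsilon^{-1/2+o(1)})$. For the sparse formulation with the correntropy loss, it is $\exp(\epsilon^{-1+o(1)})$. These results are theoretical, and the lower bounds are conditional. They do not determine the exponent when the output must itself have norm at most $B$, or when the kernel is fixed to be Gaussian.

## Appendix A: Proof of Theorem 1

Hidden constants depend on $\eta$ but not on $C_0$. There are at most $4/\eta+3$ stages, so constants may grow from one stage to the next.

### Reduction to a Cubic

Let $v$ minimize $Q$ over the ball of radius $B$. The covariance of the features has trace at most one. So Step 1 of Algorithm 1 leaves a space of dimension $n\le B^2/\epsilon^2$, which is computable from the kernel matrix. Projecting $v$ onto this space changes the mean loss by at most $\epsilon$ and does not increase the penalty. We replace $v$ by its projection and rescale, so that $\|v\|\le1$.

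By (3), we have $B^2\le k$, $n\le k^4$, $\epsilon\ge k^{-2}$ and $D^6\delta\le C_0^{-1/4}\epsilon^{1/s}$. Define the seminorm

$$|w|_4=\Big(\frac1l\sum_i\langle w,B\phi_i\rangle^4\Big)^{1/4}.$$

Taylor's theorem and Jensen's inequality give $|Q(w)-p(w)|\le|w-\bar w|_4^s$.

Call $w$ *good* if $p(w)\le p(v)+\epsilon$ and $|w-\bar w|_4\lesssim D^6\delta$. If $|v-\bar w|_4\lesssim\delta$ and $C_0$ is large, every good point has $Q(w)\le Q(v)+2\epsilon$. It therefore suffices to show that, with probability $k^{-O(k)}$, one run has $|v-\bar w|_4\lesssim\delta$ and records a good point. The theorem then follows on replacing $\epsilon$ by $\epsilon/3$.

Let $T$ be the symmetric trilinear form such that $T(d,d,d)$ is the cubic term of $p$. Then $\|T\|_F\le B^3\le k^2$.

For $E\succeq I$, call a centered Gaussian vector *$E$-small* if its covariance is at most $(kE)^{-1}$. Every such vector $\xi$ satisfies $\mathbb E|\xi|_4^4\le3\delta^4$. We also use that decreasing a Gaussian covariance cannot increase the mean of a seminorm.

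**Definition 2.** A *state at scale $\rho$* consists of a matrix $E\succeq I$, a seminorm $N$, and a compact convex set $\mathcal C\ni v$ on which $|w-\bar w|_4\lesssim\delta$, such that:

- (S1) $\|d\|_E+N(d)\lesssim1$ for all $d\in\mathcal C-\mathcal C$;
- (S2) $|T(d,d,d)|\le\rho N(d)\|d\|_E^2$ for all $d$;
- (S3) $\mathbb EN(\xi)\lesssim1$ for every $E$-small $\xi$.

### Two Lemmas

**Lemma 1 (Guessing).** *Suppose that we know a point $u$ with $\|v-u\|_E\lesssim1$.*

*(a) If $M$ has rank at most $k$ and $M^TM\preceq k^{O(1)}E$, we can sample $c$ such that $\|Mv-c\|\le1$ with probability $k^{-O(k)}$.*

*(b) If $N$ satisfies (S3), we can sample $c$ such that $N(v-c)\lesssim1$ with probability $e^{-O(k)}$.*

*Proof.* (a) Sample uniformly from a ball of radius $k^{O(1)}$ around $Mu$ in the range of $M$.

(b) Use coordinates with $E=I$, and put $c=u+\xi$ with $\xi\sim\mathcal N(0,I/k)$. The set $S=\{d:N(d)\le2\mathbb EN(\xi)\}$ is symmetric and has probability at least $1/2$. For $h=v-u$,

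$$\Pr[\xi\in S+h]=e^{-k\|h\|^2/2}\,\mathbb E\big[\mathbf 1_S(\xi)\cosh(k\langle h,\xi\rangle)\big]\ge\tfrac12e^{-k\|h\|^2/2}.\qquad\square$$

To *pin* $M$ means to apply (a), intersect $\mathcal C$ with $\{\|Mw-c\|\le1\}$, and add $M^TM$ to $E$. When the guess succeeds, this preserves Definition 2.

A *block* of $T$ is a form $R(x,y,z)=T(\Pi_Ux,\Pi_Vy,\Pi_Wz)$ for subspaces $U,V,W$. Since $T$ is symmetric, permuting these subspaces does not change $R(d,d,d)$. Put

$$\|R\|_V=\max_{\|y\|=1}\|R(\cdot,y,\cdot)\|_F,\qquad\|R\|_W=\max_{\|z\|=1}\|R(\cdot,\cdot,z)\|_F.$$

**Lemma 2 (Decomposition).** *Let $\|T\|_F\le k^2$, $n\le k^4$ and $\tau\ge k^{-3}$. In polynomial time, we can write $T(d,d,d)=\sum_jR_j(d,d,d)$ with $O(1)$ blocks, each of one of the following types.*

- *Thin: $\dim U\le k$.*
- *Light: $\|R\|_F\le\tau$.*
- *Flat: for some $b\ge k$, we have $\dim U,\dim V\le b$ and $\|R\|_V,\|R\|_W\le D^{3/2}\|R\|_F/\sqrt b$.*

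*Proof.* Start from $T$. Given a block $R$, order its dimensions as $a\le b\le c$. Stop if it is thin or light.

Otherwise, let $V_1$ be spanned by the top $\lfloor b/D\rfloor$ singular vectors of $y\mapsto R(\cdot,y,\cdot)$, and let $V_2$ be its orthogonal complement in $V$. Define $W_1,W_2$ in the same way, also with $\dim W_1=\lfloor b/D\rfloor$. Split $R$ into the blocks on

$$U\times V_1\times W,\qquad U\times V_2\times W_1,\qquad U\times V_2\times W_2.$$

For the first two, the product of the dimensions has dropped by a factor $D$, and we recurse. The third block $R'$ satisfies $\|R'\|_{V_2},\|R'\|_{W_2}\le\|R\|_F\sqrt{D/b}$. If $\|R'\|_F\ge\|R\|_F/D$, it is flat. Otherwise we recurse on it.

Each recursion divides $abc\|R\|_F$ by at least $D$. This quantity starts at no more than $k^{14}$, and it exceeds $1$ for every block that is split. So the depth is at most $14/\eta+1$. $\square$

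### The First State

Take $E=I$ and $\rho=k^2$. Apply Lemma 1(b) with $u=0$ to the seminorm $|\cdot|_4/\delta$. It shows that $|v-\bar w|_4\le C\delta$ with probability $e^{-O(k)}$.

Let $\mathcal C$ be the unit ball intersected with $\{|w-\bar w|_4\le C\delta\}$, and let $N(d)=\|T(d,\cdot,\cdot)\|_F/k^2$. Then (S1)–(S3) hold.

### One Stage

**Lemma 3.** *Start from a state at scale $\rho\ge\epsilon/D^2$. With probability $k^{-O(k)}$, either Algorithm 2 records a good point, or $\rho>\epsilon/D$ and it produces a state at scale $\rho/D$.*

*Proof.* **Step 1 (Convexify).** Use coordinates in which the initial $E$ is the identity. Pick $u\in\mathcal C$ and write

$$p(u+d)=p(u)+g^Td+d^THd+T(d,d,d).$$

Assumption 1 and $|u-\bar w|_4\lesssim\delta\le1$ give $\|H\|_{op}\lesssim k$.

Let $U_0$ be spanned by the top $k$ eigenvectors of $H_-$, and let $\mu$ be its $k$-th largest eigenvalue. If $n<k$, take $U_0=\mathbb R^n$ and $\mu=0$. Pin $(H_-/\rho)^{1/2}\Pi_{U_0}$. Afterwards, $\|d\|_{H_-}^2\lesssim\rho+\mu$ for all $d\in\mathcal C-\mathcal C$.

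Pick $u'$ in the new cell and put

$$q(w)=p(w)-T(w-u,w-u,w-u)+\|w-u'\|_{H_-}^2.$$

This is a convex quadratic with quadratic part $H_+$. By (S1) and (S2), $|q-p|\lesssim\rho+\mu$ on $\mathcal C$.

Compute and record $w_0\in\mathcal C$ that minimizes $q$ over $\mathcal C$ to within $\rho$. Comparing $w_0$ with $(v+w_0)/2$ gives $q(w_0)+\frac12\|v-w_0\|_{H_+}^2\le q(v)+2\rho$. Hence

$$p(w_0)+\tfrac12\|v-w_0\|_{H_+}^2\le p(v)+C_1(\rho+\mu). \tag{4}$$

We next bound the even part of $p$ around $w_0$. For independent random signs $\sigma_i$ and $z_\sigma=\sum_i\sigma_ix_i$, polarization gives

$$6T(x_1,x_2,x_3)=\mathbb E[\sigma_1\sigma_2\sigma_3T(z_\sigma,z_\sigma,z_\sigma)]. \tag{5}$$

By (S2) and homogeneity, it follows that $|T(x_1,x_2,x_3)|\lesssim\rho\prod_i(\|x_i\|+N(x_i))$. Therefore, for every $z$,

$$\begin{aligned}\frac{p(w_0+z)+p(w_0-z)}2&=p(w_0)+z^THz+3T(w_0-u,z,z)\\&\le p(w_0)+z^THz+C\rho(\|z\|+N(z))^2.\end{aligned} \tag{6}$$

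**Step 2 (Quadratic escape).** Suppose that $\mu>C_2\rho$ for a large constant $C_2$. Draw $\xi\sim\mathcal N(0,\Pi_{U_0}/k)$, and record $w_0\pm\sqrt{8C_1}\,\xi$.

With constant probability, $\frac12\le\|\xi\|^2\le2$, $N(\xi)\lesssim1$ and $|\xi|_4\lesssim\delta$. By (4) and (6), one of the two points then has

$$p\le p(v)+2C_1\mu-4C_1\mu+O(\rho)\le p(v).$$

This point is good.

**Step 3 (Shrink).** Now suppose that $\mu\le C_2\rho$, and put $C_3=2C_1(1+C_2)$. By (4), the point $w_0$ is good if $\rho\le\epsilon/D$. It is also good if $\|v-w_0\|_{H_+}^2>C_3\rho$. We may therefore assume that neither holds.

Intersect $\mathcal C$ with $\{\|w-w_0\|_{H_+}^2\le C_3\rho\}$, and add $H_+/\rho$ to $E$. This is again a state. From now on, use coordinates in which this larger $E$ is the identity. Then $H\preceq\rho I$, so (4) and (6) give

$$\frac{p(w_0+z)+p(w_0-z)}2\le p(v)+C\rho\big(1+\|z\|^2+N(z)^2\big). \tag{7}$$

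The change of coordinates does not increase $\|T\|_F$. Apply Lemma 2 with $\tau=\rho/D$. For each flat block, put

$$\theta=D^2\|R\|_F/\sqrt{kb}.$$

For $n\times n$ matrices $A_i$ and independent standard Gaussians $g_i$, the matrix Gaussian series bound (Tropp 2015, Theorem 4.1.1) states that

$$\mathbb E\Big\|\sum_ig_iA_i\Big\|_{op}\le\sqrt{2\log(2n)}\,\max\Big\{\Big\|\sum_iA_iA_i^T\Big\|_{op},\Big\|\sum_iA_i^TA_i\Big\|_{op}\Big\}^{1/2}.$$

For the slices $A_i=R(e_i,\cdot,\cdot)$, the two norms in the maximum are $\|R\|_V^2$ and $\|R\|_W^2$. So, for large $k$, every flat block and every $E$-small $\xi$ satisfy

$$\mathbb E\|R(\xi,\cdot,\cdot)\|_{op}\le\theta/100. \tag{8}$$

**Step 4 (Cubic escape).** Suppose that some flat block has $\theta>\tau$. Put $r^2=b/k\ge1$. Draw independent $\xi_1\sim\mathcal N(0,\Pi_U/k)$ and $\xi_2\sim\mathcal N(0,\Pi_V/k)$, and set

$$A=R(\xi_1,\cdot,\cdot),\qquad\xi_3=A^T\xi_2/\theta\in W.$$

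By the Paley–Zygmund inequality, the squared norm of a centered Gaussian vector is at least half its mean with probability at least $1/12$. Apply this to $A$, and then conditionally to $A^T\xi_2$. Together with (8), it shows that with constant probability

$$\|A\|_{op}\le\theta,\qquad\|A^T\xi_2\|^2\ge\frac{\|R\|_F^2}{4k^2}.$$

On this event,

$$T(\xi_1,\xi_2,\xi_3)=\frac{\|A^T\xi_2\|^2}\theta\ge\frac{\theta r^2}{4D^4}\ge\frac{\rho r^2}{4D^5}.$$

The vectors $\xi_1,\xi_2$ are $E$-small, and their mean squared norms are at most $r^2$. Given any $\xi_1$ with $\|A\|_{op}\le\theta$, the vector $\xi_3$ is also an $E$-small Gaussian, and $\|\xi_3\|\le\|\xi_2\|$. By Markov's inequality with large constants, we may also require

$$\|\xi_i\|\lesssim r,\qquad N(\xi_i)\lesssim1,\qquad|\xi_i|_4\lesssim\delta\qquad(i=1,2,3),$$

and the probability remains constant. By (5), one of the vectors $z=\pm\xi_1\pm\xi_2\pm\xi_3$ then has $|T(z,z,z)|\ge\rho r^2/D^5$.

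The odd part of $t\mapsto p(w_0+tz)$ has the form $f(t)=\alpha t+T(z,z,z)t^3$. Since $f(2t)-2f(t)=6T(z,z,z)t^3$, one of $|f(t)|$ and $|f(2t)|$ is at least $2|T(z,z,z)|t^3$.

Take $t=D^6$, and record $w_0\pm tz$ and $w_0\pm2tz$ for all eight $z$. By (7), one of these points has

$$p\le p(v)+C\rho r^2t^2-2\rho r^2t^3/D^5=p(v)+\rho r^2t^2(C-2D)\le p(v).$$

It also has $|w-\bar w|_4\lesssim D^6\delta$, so it is good.

**Step 5 (Refine).** Otherwise, every flat block has $\theta\le\tau$. Define

$$N'(d)=\frac1\tau\sum_j\|R_j(d,\cdot,\cdot)\|_{op}.$$

Then $|T(d,d,d)|\le\tau N'(d)\|d\|^2$, which is (S2) at scale $\tau$. For each thin block, pin $M=(\|R\|_F/\tau)\Pi_U$.

Let $\xi$ be $E$-small for the resulting $E$. Each block contributes at most $1$ to $\mathbb EN'(\xi)$:

- For a flat block, this follows from (8).
- For a light block, $\mathbb E\|R(\xi,\cdot,\cdot)\|_F\le\|R\|_F/\sqrt k\le\tau$.
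- For a thin block, the contribution is at most $\mathbb E\|M\xi\|\le\sqrt{\dim U/k}$, because $E\succeq M^TM$.

So $N'$ satisfies (S3). Apply Lemma 1(b), and intersect $\mathcal C$ with $\{N'(w-c)\le C\}$. This gives (S1), and hence a state at scale $\tau$.

The stage makes $O(1)$ guesses, so it succeeds with probability $k^{-O(k)}$. $\square$

Applying Lemma 3 to the $O(1)$ stages shows that one run records a good point with probability $k^{-O(k)}$.

It remains to bound the time of a run. Each cell is given by $O(1)$ convex constraints, built from Euclidean, $|\cdot|_4$ and operator norms, with coefficients of size $k^{O(1)}$. We impose each constraint with twice the radius stated above, which changes only constants. On a run in which $v$ satisfies the stated constraints, the cell then contains a ball of radius $k^{-O(1)}$ around $v$. So the ellipsoid method finds $u$, $u'$ and $w_0$ in time $\mathrm{poly}(l,k)$. A run that exceeds this budget is stopped, keeping the candidates it has recorded.

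The total time is $\mathrm{poly}(l)k^{O(k)}$. By (3), this proves Theorem 1 for small enough $\eta$. $\square$

## Appendix B: Proof of Theorem 2

In this appendix, $\delta>0$ is any number below a small absolute constant. We construct a constant $b_0$ and two functions $\Phi(b,t)$ and $\Psi(b,t)$. Up to an additive constant, each is a combination of $O(1)$ loss terms with bounded nonnegative weights. With $\beta=\min\{|b-b_0|,1\}$, they satisfy the following, with constants independent of $\delta$.

- (G1) $\Phi(b_0,\pm\delta)=0$ and $\Phi(b,t)\ge c\beta^2+c\min\{(t^2-\delta^2)^2,1\}$.
- (G2) $\Psi(b_0,t)\ge0$, $\Psi(b_0,t)=t^2+O(t^4)$ and $|\Psi(b,t)-\Psi(b_0,t)|\le C\beta$.

**Correntropy loss.** The variable $b$ is not needed, so we set $\beta=0$. Take $\Psi(t)=2L(t,0)$.

Choose $a>0$ with $a\tanh(2a\delta)=\delta$. Then $a\to1/\sqrt2$ as $\delta\to0$. We have

$$L(t,a)+L(t,-a)=1-e^{-a^2+h(t^2)},\qquad h(x)=-x+\log\cosh(2a\sqrt x).$$

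The derivative $h'(x)=-1+a\tanh(2a\sqrt x)/\sqrt x$ is decreasing and vanishes at $\delta^2$. Moreover, $h''(0)=-8a^4/3$. Hence $h(\delta^2)-h(x)\ge c\min\{(x-\delta^2)^2,1\}$. Subtracting the minimum from $L(t,a)+L(t,-a)$ gives $\Phi$.

**Sigmoid loss.** Here $L(f,y)=\frac12-\frac y2\tanh(f/2)$. Write the model as $4(b,t)$. The features $(\alpha/2,\pm1/2)$ and $(\alpha/2,0)$, with $\alpha\in\{1/2,1\}$ and either label, provide $\tanh(\alpha b\pm t)$ and $\tanh(\alpha b)$ with either sign.

Let $\psi(b)=\tanh(b/2)-\tanh b$. In terms of $z=\tanh(b/2)$, it equals $-z(1-z^2)/(1+z^2)$. It tends to $0$ at infinity, and it has a unique nondegenerate global minimum at the point $b_0>0$ where $z^2=\sqrt5-2$. Thus $\psi(b)-\psi(b_0)\ge c\beta^2$.

With $x=\cosh2t$ and $x_0=\cosh2\delta$, put

$$J_\alpha(b,x)=\tanh(\alpha b+t)+\tanh(\alpha b-t)=\frac{2\sinh2\alpha b}{\cosh2\alpha b+x}.$$

A constant minus a positive multiple of $J_1$ gives $\Psi$.

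Let $c_1=\cosh b_0$ and $c_2=\cosh2b_0$. Choose the linear combination $g$ of $J_{1/2}$ and $J_1$ for which

$$g(b_0,x)=\frac{(c_1+x_0)^2}{c_1+x}-\frac{(c_2+x_0)^2}{c_2+x}=g(b_0,x_0)+\frac{(c_2-c_1)(x-x_0)^2}{(c_1+x)(c_2+x)}.$$

The last term is at least $c\zeta^2$, where $\zeta=\min\{|x-x_0|,1\}$. Note that $\zeta\ge\min\{|t^2-\delta^2|,1\}$.

Add a bounded multiple of $\tanh b$ to $g$ so that $\partial_bg(b_0,x_0)=0$. Then $|\partial_bg(b_0,x)|\le C\zeta$. Since $g$ and $\partial_b^2g$ are bounded,

$$g(b,x)-g(b_0,x_0)\ge c\zeta^2-C(\beta\zeta+\beta^2).$$

For a large constant $C'$, the function $\Phi=g-g(b_0,x_0)+C'(\psi-\psi(b_0))$ therefore satisfies (G1).

**The reduction.** Given a multigraph from Fact 1(a), put $\theta=(u_1-u_0)/8$. For a small constant $\kappa$, define

$$F(b,t_1,\dots,t_m)=\mathop{\mathrm{avg}}_{\text{edges }ij}\Big[\Phi(b,t_i)+\Phi(b,t_j)+\kappa\delta^2\Psi\Big(b,\frac{t_i+t_j}2\Big)\Big].$$

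If a cut leaves at most a fraction $u_0$ of the edges uncut, take $b=b_0$ and $t_i=\pm\delta$ accordingly. This gives $F\le\kappa\delta^4(u_0+\theta)$, at a model of norm at most $B_1=O(1+\delta\sqrt m)$.

Conversely, take any $(b,t)$, and cut according to the signs of the $t_i$. Replacing $b$ by $b_0$ in $\Psi$ changes each edge term by at most $C\kappa\delta^2\beta$. For small $\kappa$,

$$c\beta^2-C\kappa\delta^2\beta\ge-\theta\kappa\delta^4.$$

After this loss, every edge contributes a nonnegative amount. An uncut edge falls into one of two cases.

- Both endpoints have $|t^2-\delta^2|\le\theta\delta^2$. Then (G2) gives a contribution of at least $(1-2\theta)\kappa\delta^4$.
- Some endpoint does not. Then (G1) gives a contribution of at least $c\theta^2\delta^4\ge\kappa\delta^4$.

So if every cut leaves at least a fraction $u_1$ uncut, then $F\ge\kappa\delta^4(u_1-3\theta)$ everywhere. The gap between the two cases is $4\theta\kappa\delta^4$.

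Up to a known shift and a constant factor, $F$ is a weighted mean loss with features of norm at most one. The losses are bounded, and the correntropy loss is Lipschitz in its label. Rounding the weights and labels therefore gives an ordinary dataset of size $\mathrm{poly}(m/\delta)$, whose mean loss differs uniformly by a small fraction of the gap.

Hence, for a suitable $\epsilon=\Theta(\delta^4)$, the value of a $(B_1,\epsilon)$-solution decides the instance. For $\delta\ge m^{-1/2}$, we have $B_1^2/\sqrt\epsilon=O(m)$. Fact 1(a) now proves part (a) for $\lambda=0$. Choosing $\delta=m^{-1/2}$ makes $B_1$ constant, and choosing $\delta$ constant makes $\epsilon$ constant.

The same argument works for $\lambda=\epsilon/B_1^2$. In that case, $F\ge-O(\delta^4)$ everywhere and $F=O(\delta^4)$ at every cut. So every global minimizer has $\lambda\|w\|^2=O(\epsilon)$, that is, $\|w\|=O(B_1)$.

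For part (b), take the correntropy instance with constant $\delta$, and multiply its labels by $\sigma=m^{-1/2}$. Use the loss $c\sigma^s(1-e^{-(t-y)^2/\sigma^2})$, which satisfies Assumption 1 for a small constant $c$. The models representing cuts now have norm at most $1$, and the gap is $\Theta(m^{-s/2})$. Thus $\epsilon^{-2/s}=\Theta(m)$, and Fact 1(a) applies. $\square$

## Appendix C: Proof of Theorem 3

(a) Given $\|v\|_1\le B$, let $Z=B\,\mathrm{sign}(v_h)e_h$ with probability $|v_h|/B$, and $Z=0$ otherwise. Let $w$ be the mean of $\lceil B^2/\epsilon\rceil$ independent copies of $Z$. Each prediction is unbiased with variance at most $\epsilon$, and $\mathbb E\|w\|_1=\|v\|_1$. So $\mathbb EP(w)\le P(v)+\epsilon/2$, and it suffices to enumerate all such means.

(b) Take a graph from Fact 1(b), with adjacency matrix $A$, degrees $d_i$ and independence number $\alpha\ge m/(d+1)$.

List the vector $e_i+e_j$ for each edge, and $d+1-d_i$ copies of each $e_i$. Let $\phi$ be their sum with pairwise independent uniform signs. Let $\phi'$ be a vector of $m$ pairwise independent uniform signs. Both can be defined on sample spaces of size $O(m)$, and their entries are bounded by $d+1$. They satisfy

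$$\mathbb E\langle\phi,w\rangle^2=w^T(I+A)w+d\|w\|^2,\qquad\mathbb E\langle\phi',w\rangle^2=\|w\|^2.$$

For the correntropy loss, put $\Gamma_+(t)=2L(t,0)$ and $\Gamma_-(t)=e\,(L(t,1)+L(t,-1)-2L(0,1))$. Both are Lipschitz, and $\Gamma_\pm(t)=\pm t^2+O(t^4)$. For a small constant $\theta$, define

$$G(w)=\mathbb E\Gamma_+(\theta\langle\phi,w\rangle)+d\,\mathbb E\Gamma_-(\theta\langle\phi',w\rangle),\qquad P(w)=L(S,1)+G(w)+\tfrac1{10}\|w\|_1,$$

where $S=\sum_hw_h$. After normalizing and rounding the weights as in Appendix B, this is an instance of (2) with $n=m$.

The function $G$ is $O(\theta)$-Lipschitz in the 1-norm, and $G(0)=0$. So every minimizer of $P$ has $\|w\|_1=O(1)$. A minimizer cannot have entries of both signs. Indeed, moving two such entries equally toward zero keeps $S$ fixed and lowers the penalty by more than $G$ can increase.

For $w$ of constant sign, we have $w^T(I+A)w\ge\|w\|^2$. Hence

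$$G(w)=\theta^2\,w^T(I+A)w\,\big(1+O(\theta^2S^2)\big).$$

By the theorem of Motzkin and Straus (1965), the minimum of $w^T(I+A)w$ over such vectors with sum $S$ is $S^2/\alpha$.

The function $\chi(S)=L(S,1)+|S|/10$ is coercive, with a unique minimizer $S_0\approx0.9$. A minimizer of $P$ has $G\ge0$, so it has $\chi(S)\le\chi(S_0)+O(1/m)$. Thus $S=S_0+o(1)$, and

$$\min P=\chi(S_0)+\frac{\theta^2S_0^2}\alpha\big(1+O(\theta^2)+o(1)\big).$$

For small $\theta$, accuracy $\epsilon=\Theta(1/m)$ distinguishes $\alpha\ge a_1m$ from $\alpha\le a_0m$. Fact 1(b) completes the proof. $\square$
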